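\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Amp}{Amp}

\title{Diffuse-then-Denoise Near Log-Concavity:\\ Cancellation, Hidden Curvature, and the Optimal Chain Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

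\begin{document}
\maketitle

\begin{abstract}
Suppose a target misses log-concavity by a small amount $\eps(r)$ at each signal-to-noise ratio (SNR) $r$. Do these defects add up, or do they cancel? The chain bound of Liang, Dharmakeerthi and Koriyama adds them: diffusing and then denoising amplifies a Wasserstein perturbation by at most $\exp(\int\eps\dd\log r)$. We determine, up to universal constants in the exponent, how far this bound can be improved. If the curvature is at most $\eps$ in absolute value, the defects cancel to first order. The amplification of small perturbations is then at most $C\exp(C\int\eps^2\dd\log r)$ in every dimension, and this order is attained. If the curvature is only bounded from above, no such improvement exists. We construct high-dimensional targets, within $\eps$ of log-concave at every location and every SNR, on which a translation is amplified by $c\exp(c\int\eps\dd\log r)$. Strongly log-concave directions can therefore make denoising less stable. The same dichotomy holds for the multi-scale criteria for the Poincar\'e inequality. The construction rests on a log-concave measure carrying a smooth observable that no coarse Gaussian observation can predict, even an adversarially chosen one.
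\end{abstract}

\section{Introduction}

Take a measure $\nu$ close to a target $\mu$, add Gaussian noise, and remove the noise with the deterministic denoiser of $\mu$. Call the result $\sD\nu$. \citet{ldk} ask whether $\sD\nu$ is closer to $\mu$ than $\nu$ was. Their answer is phrased through the localization function $L_r(y)$, the largest conditional variance of the signal at SNR $r$, in units of the noise variance. Log-concave targets have $L_r\le1$. In continuous time, for a chain run down to SNR one, their Corollary~2 reads
\begin{align}\label{eqn:chain}
\frac{W_2(\mu,\sD\nu)}{W_2(\mu,\nu)}\le\exp\Big(\int_1^\infty\big(\sup_yL_r(y)-1\big)\frac{\dd r}{r}\Big)\;.
\end{align}
They show that their one-step estimates are exact for Gaussians. Beyond log-concavity there is reason to expect slack. The bound charges the worst curvature at every scale, whereas their Proposition~4 shows that the average curvature is negative. Positive curvature at one place is thus offset by negative curvature elsewhere, and the Wasserstein distance is itself an average. This paper determines when the offset can be used.

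\paragraph{Two-Sided Curvature: Cancellation.}
When the curvature is small in absolute value, the first-order term in \eqref{eqn:chain} disappears. Theorem~\ref{thm:two} replaces the integrand by its square, with no dependence on the dimension. An example on the line shows that the square is optimal.

\paragraph{One-Sided Curvature: No Cancellation.}
The bound \eqref{eqn:chain} uses only an upper bound on curvature. Since negative curvature is what makes denoising contract, one might expect the square to survive when the lower bound is dropped. Our main result, Theorem~\ref{thm:one}, shows that it does not. For every slowly varying $\eps(r)\le1$, the worst amplification of a small perturbation is as follows, up to universal factors inside and outside the exponential.
\begin{center}
\begin{tabular}{ll}
\hline
Eigenvalues of the normalized conditional covariance & Worst amplification\\
\hline
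in $[1-\eps(r),\,1+\eps(r)]$ & $\exp\big(\int\eps(r)^2\dd\log r\big)$\\
in $[0,\,1+\eps(r)]$ & $\exp\big(\int\eps(r)\dd\log r\big)$\\
\hline
\end{tabular}
\end{center}

\paragraph{Hidden Observables: The Role of Dimension.}
The mechanism behind the second row is the following. A ripple $1+\rho\cos(\theta x)$ in a density creates normalized curvature of order $\rho$. It raises the cost of moving mass along $x$ only by a factor $1+\Theta(\rho^2)$, which is the first row. Now let the ripple be $1+\rho\cos(\theta x)g(n)$, where $g$ varies only along directions in which an auxiliary variable $n$ is strictly log-concave. Fix $\rho$ and let $\theta$ be small. At unit noise the concavity in $n$ absorbs the mixed derivatives, and the curvature and the extra cost are \emph{both} of order $\theta^2$.

The obstacle is at noise variance $\theta^{-2}$. There the normalized curvature is of the order of the conditional mean of $g$, and this must be small for every observation, however unlikely. No nonzero $g$ has mean zero under all exponential tilts, by uniqueness of the Laplace transform. Proposition~\ref{prop:hide} shows that in high dimension one can come arbitrarily close, while keeping the variance and the smoothness of $g$ fixed.

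\subsection{Preliminaries and Notations}

The letters $c,C$ denote positive universal constants. For $X\sim\mu$ on $\R^d$ and an independent Brownian motion $B$, let $Y_t=X+B_t$. Write $\mu_t$ for its law, $u_t$ for its log-density, and $H_t=\nabla^2u_t$. The SNR is $r=t^{-1/2}$. By Tweedie's formula \citep[Proposition~3]{ldk},
\begin{align}\label{eqn:tweedie}
A_r(y):=\Cov[rX\mid Y_t=y]=I+tH_t(y)\;,\qquad L_r(y):=\|A_r(y)\|_{\rm op}\;.
\end{align}
Let $\cT$ be the class of smooth functions whose derivatives of each order $\ge1$ are bounded. We call $\mu$ \emph{regular} if the entries of $\nabla u_0$ lie in $\cT$ and $u_0$ is a concave function plus a bounded one. Regularity is qualitative, and none of its constants enters our bounds. We write $C_P(\mu)$ for the Poincar\'e constant.

The flow $\dot y=-\frac12\nabla u_t(y)$ carries $\mu$ along $(\mu_t)$. Let $\bb$ be its map from time $1$ back to time $0$, and put
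\[
\sD\nu:=\bb_\#\big(\nu*\mathcal N(0,I)\big)\;.
\]
The Ornstein--Uhlenbeck process at time $s$ has the law of $e^{-s}Y_{e^{2s}-1}$. So $\sD$ is the diffuse-then-denoise process of \citet{ldk} with vanishing step size and terminal SNR one. Other terminal SNRs follow by dilation. Gr\"onwall's lemma bounds the Lipschitz constant of $\bb$ by the right side of \eqref{eqn:chain}, which proves that inequality.

\begin{definition}[Amplification]
For nonconstant $\psi\in\cT$, let $\nu_\delta=(\mathrm{id}+\delta\nabla\psi)_\#\mu$. Define
\[
\Amp(\mu):=\sup_\psi\ \limsup_{\delta\downarrow0}\frac{W_2(\mu,\sD\nu_\delta)}{W_2(\mu,\nu_\delta)}\;.
\]
\end{definition}
All our lower bounds use $\psi(x)=x_1$, for which $\nu_\delta$ is a translate of $\mu$.

\begin{definition}[Profile]
A profile is a function $\eps:[1,\infty)\to(0,1]$ such that $\eps(r')\le\eps(r)\max(r/r',r'/r)$ for all $r,r'$.
\end{definition}

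We use three published results.
\begin{itemize}
\item Marginals of log-concave functions are log-concave \citep{prekopa}.
\item $W_2(\mu,\nu)\le2\sup\{\int\varphi\dd(\nu-\mu):\varphi\in C_c^\infty,\ \E_\mu\|\nabla\varphi\|^2\le1\}$ \citep{peyre}.
\item For $\mu$ with smooth log-density $u$, the space $C_c^\infty$ is a core for the self-adjoint operator $\cL=\Delta+\nabla u\cdot\nabla$ on $L^2(\mu)$, and Bochner's identity holds \citep{bgl}:
\begin{align}\label{eqn:bochner}
\E_\mu\|\nabla^2f\|_{\rm HS}^2=\E_\mu(\cL f)^2+\E_\mu\langle\nabla f,\nabla^2u\,\nabla f\rangle\;.
\end{align}
\end{itemize}

\subsection{Related Work}

Exponentials of integrated worst-case curvature appear in several forms. They bound the Lipschitz constant of the heat flow map \citep{km,ms}. They bound Poincar\'e and log-Sobolev constants in the multiscale Bakry--\'Emery criterion \citep{bb,bbd} and in localization schemes \citep{ce}. Recent applications to sampling include \citet{steph} and \citet{hlsz}; the latter assume two-sided Hessian bounds along the flow. In these results the exponent is linear in the curvature bound. For the Lipschitz constant the bound can be exact: \citet{ms} show that a symmetric two-component Gaussian mixture attains it at the origin. Sharpness at a point does not settle the question for $W_2$ or $C_P$, and Theorem~\ref{thm:two} shows that the answers can differ.

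Square-summability over scales is classical in fixed dimension. It governs the absolute continuity of Riesz products \citep{zygmund} and of nearly uniform doubling measures \citep{carleson,fkp}. Theorem~\ref{thm:two} is a dimension-free statement of this kind. Its proof starts from evolution identities for conditional expectations that were used by \citet{kp} in the log-concave case.

The idea that ripples at many scales slow down transport multiplicatively comes from perpetual homogenization \citep{owhadi,bao}, as does the use of correctors. Our one-dimensional example is an instance of it. To our knowledge, the new ingredients here are the cancellation estimate behind Theorem~\ref{thm:two}, the hidden observable, and the resulting targets whose slowdown is of the same order as their worst-case curvature.

\section{Two-Sided Curvature: A Quadratic Chain Bound}\label{sec:two}

\begin{theorem}[Cancellation]\label{thm:two}
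Let $\mu$ be regular, in any dimension, and set
\[
Q:=\int_1^\infty\sup_y\|A_r(y)-I\|_{\rm op}^2\,\frac{\dd r}{r}\;.
\]
Then $\Amp(\mu)\le Ce^{CQ}$ and $C_P(\mu)\le2e^{CQ}\big(1+C_P(\mu_1)\big)$.
\end{theorem}

\begin{remark}
The proof uses the matrix inequality $\E[H_t(Y_t)\mid Y_{2t}]\preceq H_{2t}(Y_{2t})$. After normalization, averaging over one octave of noise halves the curvature. A vector field can avoid this loss only by oscillating along with $H_t$, and the diffusion dissipates such oscillation.
\end{remark}

Our lower bounds come from the next proposition. It says that a translation is amplified whenever the coordinate $x_1$ can be approximated by a function of small Dirichlet energy.

\begin{proposition}[Slow Coordinates and Amplification]\label{prop:transfer}
Let $\mu$ be regular, with $A_r(y)_{11}\ge1/3$ for all $r\ge1$ and all $y$. Let $\varphi\in\cT$ satisfy $\|\varphi-x_1\|_{L^2(\mu)}\le1/6$. If $\nu_\delta$ is the translate of $\mu$ by $\delta e_1$, then
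\[
\liminf_{\delta\downarrow0}\frac{W_2(\mu,\sD\nu_\delta)}{W_2(\mu,\nu_\delta)}\ge\frac{1}{6\,\|\nabla\varphi\|_{L^2(\mu)}}\;.
\]
\end{proposition}

A Gaussian multiplied by a Riesz product then matches Theorem~\ref{thm:two}.

\begin{proposition}[The Square Is Optimal]\label{prop:riesz}
For every profile $\eps$ and every $R\ge1$, there is a regular $\mu$ on $\R$ with $|A_r(y)-1|\le\eps(r)$ for all $r\ge1$ and all $y$, and
\[
\Amp(\mu)\ge c\exp\Big(c\int_1^R\eps(r)^2\,\frac{\dd r}{r}\Big)\;.
\]
\end{proposition}

\section{One-Sided Curvature: A Linear Lower Bound}\label{sec:one}

\begin{theorem}[No Cancellation]\label{thm:one}
For every profile $\eps$ and every $R\ge1$, there is a regular $\mu$, in dimension at most $\exp(C\log^2(2R))$, such that
\begin{align}\label{eqn:near}
L_r(y)\le\big(1+\eps(r\vee1)\big)\frac{r^2}{1+r^2}\qquad\text{for all $r>0$ and all $y$}\;,
\end{align}
while
\[
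\min\{\Amp(\mu),\,C_P(\mu)\}\ge c\exp\Big(c\int_1^R\eps(r)\,\frac{\dd r}{r}\Big)\;.
\]
\end{theorem}

The standard Gaussian has $L_r=r^2/(1+r^2)$. So the target localizes as well as a Gaussian, up to the factor $1+\eps$, at every SNR and every location. The rest of this section describes its construction.

\subsection{A Hidden Observable}

\begin{proposition}[Hidden Observable]\label{prop:hide}
There is a universal $K\ge1$ with the following property. For every $S\ge8$ there are $N\le4S^{1/3}$, a convex $V:\R^N\to[0,\infty)$ whose gradient has entries in $\cT$, and $g\in\cT$ with $|g|\le1$, such that:
\begin{enumerate}
\item[(a)] $\|\nabla g\|\le K$, and $(\partial_vg)^2+|\partial_v^2g|\le K\,\partial_v^2V$ for every direction $v$.
\item[(b)] Under $\pi(\mathrm dn)\propto\exp(-V(n)-\|n\|^2/2S)\dd n$, we have $\E_\pi g=0$ and $\E_\pi g^2\ge1/K$.
\item[(c)] Let $1\le s\le S$ and $y\in\R^N$, and let $\Gamma_k:\R\to(0,\infty)$ satisfy $|\log\Gamma_k|\le1/s$. Under the probability density proportional to
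\[
\exp\big(-V(n)-\|n-y\|^2/2s\big)\prod_{k=1}^N\Gamma_k(n_k)\;,
\]
the mean of $g$ is at most $Ks^{-1/12}$ in absolute value.
\end{enumerate}
\end{proposition}

\begin{remark}
The observable is essentially an odd function of $z-\Psi(x)$, where $\Psi$ is a sum of many cosines. A coarse observation can bias it only by tilting $z$. That tilt also acts on every cosine, and it drives an empirical average of cosines lower than any shift of $x$ can repair. We switch $g$ off when this happens. There is one such test for each scale. The tests are rarely triggered under $\pi$, and their derivatives are summable, so $K$ does not depend on $S$.
\end{remark}

\subsection{The Multi-Scale Target}

Fix $\eps$ and $R$. Let $J\ge1$ be the least integer with $2^{J+5}\ge R$. For $1\le j\le J$ put
\[
w_j=2^{-j-4}\;,\qquad\theta_j=\sqrt{\eps(1/w_j)/32}\;,
\]
and take $(N_j,V_j,g_j,\pi_j)$ from Proposition~\ref{prop:hide} with $S=w_j^{-2}$. Set $\rho=K^{-24}/5600$.

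A \emph{cell} of level $j$ and phase $\vartheta$, attached to a coordinate $x_a$, consists of $24$ new vectors $n^1,\dots,n^{24}\in\R^{N_j}$ and the factor
\begin{align}\label{eqn:cell}
F(x_a,n)=\Big(1+\rho\cos\big(\tfrac{\theta_jx_a}{w_j}+\vartheta\big)\prod_{l=1}^{24}g_j\big(\tfrac{n^l}{w_j}\big)\Big)\prod_{l=1}^{24}e^{-V_j(n^l/w_j)}\;.
\end{align}
Start from the single coordinate $x_1$. At step $j=1,\dots,J$, attach two cells of level $j$, with phases $0$ and $\pi/2$, to every coordinate created before step $j$. Let $\mu^{(j)}$ be the probability measure proportional to $e^{-\|x\|^2/2}$ times the factors of all cells of level at most $j$. The target is $\mu=\mu^{(J)}$.

Each $\mu^{(j)}$ is regular. By Proposition~\ref{prop:hide}(b), $\mu^{(j-1)}$ is a marginal of $\mu^{(j)}$. In particular $x_1\sim\mathcal N(0,1)$.

\begin{proposition}[Curvature Does Not Accumulate]\label{prop:curv}
The target satisfies \eqref{eqn:near}, and $A_r(y)_{11}\ge1/3$ for all $r\ge1$ and all $y$.
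\end{proposition}

\begin{proposition}[Slowdown Accumulates]\label{prop:slow}
There is $\varphi\in\cT$ with $\|\varphi-x_1\|_{L^2(\mu)}\le1/6$ and $\E_\mu\|\nabla\varphi\|^2\le\exp(-c\sum_j\theta_j^2)$.
\end{proposition}

These two propositions and Proposition~\ref{prop:transfer} give Theorem~\ref{thm:one}. Letting $R\to\infty$ in the lower bounds, and using \eqref{eqn:chain} and Theorem~\ref{thm:two} for the upper bounds, we obtain the table in the introduction.

\begin{corollary}[The Optimal Chain Bound]\label{cor:main}
Let $\eps$ be a profile, and let $I_p=\int_1^\infty\eps(r)^p\dd r/r\in(0,\infty]$. Over regular targets of all dimensions, with the constraints imposed for all $r\ge1$ and all $y$,
\begin{align*}
ce^{cI_1}&\le\sup\{\Amp(\mu):A_r(y)-I\preceq\eps(r)I\}\le e^{I_1}\;,\\
ce^{cI_2}&\le\sup\{\Amp(\mu):\|A_r(y)-I\|_{\rm op}\le\eps(r)\}\le Ce^{CI_2}\;.
\end{align*}
\end{corollary}

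\begin{remark}
We have not optimized the universal constants. The upper bound of Theorem~\ref{thm:two} concerns small perturbations, whereas \eqref{eqn:chain} holds for all $\nu$. The dimension in Theorem~\ref{thm:one} grows with $R$, and we do not determine the optimal one-sided bound in a fixed dimension.
\end{remark}

\section{Examples}

\begin{example}[Constant Defect]
Let $\eps(r)=\eps_0\min(1,R/r)$ with $R\ge2$. The worst amplification is $R^{\Theta(\eps_0)}$ under the one-sided constraint and $R^{\Theta(\eps_0^2)}$ under the two-sided one, up to constant factors. Take $\eps_0$ small and then $R$ large. It follows that the integrand $x=\sup_yL_r(y)-1$ in \eqref{eqn:chain} cannot be replaced by any nondecreasing function that is $o(x)$ as $x\downarrow0$, even if a constant prefactor is allowed.
\end{example}

\begin{example}[Vanishing Defect]
Let $\eps(r)=1/\log(er)$, so that $I_1=\infty$ and $I_2=1$. Under the two-sided constraint, $\Amp(\mu)$ and $C_P(\mu)/(1+C_P(\mu_1))$ are bounded by a universal constant, although the linear integral diverges. Under the one-sided constraint \eqref{eqn:near}, both $\Amp(\mu)$ and $C_P(\mu)$ can be arbitrarily large.
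\end{example}

\appendix
\section{Proofs}

Section~\ref{app:two} proves the quadratic bound and its sharpness. Section~\ref{app:one} builds the hidden observable and analyzes the multi-scale target.

\subsection{Proofs for Section~\ref{sec:two}}\label{app:two}

We first record what regularity provides. Let $\varphi\in\cT$ and $f_t(y)=\E[\varphi(X)\mid Y_t=y]$. For $t\le1$, each posterior is a uniformly bounded perturbation of a $1$-strongly log-concave measure. Lipschitz functions therefore have uniformly bounded central moments under it. The spatial derivatives of $u_t$ and $f_t$ are sums of posterior cumulants of derivatives of $u_0$ and $\varphi$. Hence $f_t$ and the entries of $\nabla u_t$ lie in $\cT$, uniformly in $t\in[0,1]$. Also, $\mu$ has an exponential moment. These facts justify the differentiations and integrations by parts below.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
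Let $\omega_t=\sup_y\|tH_t(y)\|_{\rm op}$, so that $\int_0^1\omega_t^2\dd t/t=2Q$. Fix $\varphi\in\cT$, write $\xi_t=\nabla f_t(Y_t)$, and set
\[
e(t)=\E\|\xi_t\|^2\;,\qquad h(t)=\E\|\nabla^2f_t(Y_t)\|_{\rm HS}^2\;,\qquad m(t)=\E\langle\xi_t,H_t(Y_t)\xi_t\rangle\;.
\]

\emph{Step 1: evolution.} Let $\cD=\partial_t-\frac12\Delta-\nabla u_t\cdot\nabla$. Both $e^{u_t}$ and $f_te^{u_t}$ solve the heat equation. Differentiating gives
\[
\cD f=0\;,\qquad\cD\nabla f=H\nabla f\;,\qquad\cD H=H^2\;.
\]
In reversed time, $Y$ is a diffusion with drift $\nabla u_t$ and unit diffusion matrix \citep{hp}. So a function $G(t,Y_t)$ has reversed-time drift $-\cD G$. It\^o's formula yields
\begin{align}\label{eqn:evol}
e'=2m-h\;,\qquad\E[H_t(Y_t)\mid Y_{2t}]\preceq H_{2t}(Y_{2t})\;.
\end{align}
It also shows that $\xi_t-\xi_{2t}$ equals $-\int_t^{2t}H_s\xi_s\dd s$ plus a stochastic integral of second moment $\int_t^{2t}h$. Thus $\eta_t^2:=\E\|\xi_t-\xi_{2t}\|^2$ satisfies
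\begin{align}\label{eqn:incr}
\eta_t^2\le2\int_t^{2t}h(s)\dd s+2\int_t^{2t}\omega_s^2e(s)\frac{\dd s}{s}\;.
\end{align}

\emph{Step 2: cancellation.} Write
\[
\langle\xi_t,H_t\xi_t\rangle=\langle\xi_{2t},H_t\xi_{2t}\rangle+\langle\xi_t-\xi_{2t},H_t(\xi_t+\xi_{2t})\rangle\;.
\]
By \eqref{eqn:evol},
\[
m(t)\le m(2t)+\frac{\omega_t\eta_t}{t}\big(\sqrt{e(t)}+\sqrt{e(2t)}\big)\;.
\]
Fix $T\le1$ and integrate over $(0,T/2)$. Since $\int_0^{T/2}m(2t)\dd t=\frac12\int_0^Tm$, we get
\[
2\int_0^Tm\le4\int_{T/2}^Tm+4\int_0^{T/2}\omega_t\eta_t\big(\sqrt{e(t)}+\sqrt{e(2t)}\big)\frac{\dd t}{t}\;.
\]
Let $e^*(T)=\max_{t\le T}e(t)$. In the first term on the right, use $m\le\omega_te/t$ and $4\omega_t\le\frac12+8\omega_t^2$. Bound the second integrand, with its factor $4$, by $\frac14\eta_t^2+32\omega_t^2(e(t)+e(2t))$. By \eqref{eqn:incr} and Fubini's theorem,
\[
\frac14\int_0^{T/2}\eta_t^2\frac{\dd t}{t}\le\frac12\int_0^Th+\frac12\int_0^T\omega_t^2e(t)\frac{\dd t}{t}\;.
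\]
Substituting into $e(T)+\int_0^Th=e(0)+2\int_0^Tm$ gives
\begin{align}\label{eqn:energy}
e(T)+\frac12\int_0^Th\le e(0)+\frac12e^*(T)+C\int_0^T(\omega_t^2+\omega_{t/2}^2)\,e^*(t)\frac{\dd t}{t}\;.
\end{align}
The right side is nondecreasing in $T$, so it also bounds $e^*(T)$. Gr\"onwall's lemma, followed by \eqref{eqn:energy} once more, yields
\begin{align}\label{eqn:gron}
e^*(1)\le2e^{CQ}e(0)\;,\qquad\int_0^1h\le Ce^{CQ}e(0)\;.
\end{align}
Since $f_t(Y_t)$ is a reversed martingale, $\Var_\mu\varphi=\int_0^1e(t)\dd t+\Var_{\mu_1}f_1$. This is at most $(1+C_P(\mu_1))e^*(1)$, which proves the Poincar\'e bound.

\emph{Step 3: the deterministic denoiser.} Let $\cL_t=\Delta+\nabla u_t\cdot\nabla$. By \eqref{eqn:bochner} and \eqref{eqn:evol},
\[
\int_0^1\E(\cL_tf_t)^2\dd t=\int_0^1(h-m)=\frac12\Big(\int_0^1h+e(0)-e(1)\Big)\le Ce^{CQ}e(0)\;.
\]
Along the flow $\dot y=-\frac12\nabla u_t(y)$ we have $\frac{\mathrm d}{\mathrm dt}f_t(y_t)=\frac12\cL_tf_t(y_t)$, and $y_t\sim\mu_t$ when $y_0\sim\mu$. Hence $G:=\varphi\circ\bb-f_1$ satisfies $\E_{\mu_1}G^2\le Ce^{CQ}e(0)$.

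Let $P$ denote convolution with $\mathcal N(0,I)$. Then $\|\nabla Pf_1\|^2\le P\|\nabla f_1\|^2$. Gaussian integration by parts gives $\|\nabla PG\|^2\le P(G^2)$. So $\Phi:=P(\varphi\circ\bb)$ satisfies
\begin{align}\label{eqn:adjoint}
\|\nabla\Phi\|_{L^2(\mu)}\le Ce^{CQ}\|\nabla\varphi\|_{L^2(\mu)}\;.
\end{align}

\emph{Step 4: duality.} Let $T_s=\mathrm{id}+s\nabla\psi$. For small $s$ it is a diffeomorphism and the gradient of a convex function. Thus $W_2(\mu,\nu_\delta)=\delta\|\nabla\psi\|_{L^2(\mu)}$ for small $\delta$. Put $\mathcal J_s=e^{u_0-u_0\circ T_s}/\det\nabla T_s$. Using $\sD\mu=\mu$, Cauchy--Schwarz and a change of variables,
\[
\int\varphi\dd(\sD\nu_\delta-\mu)=\int_0^\delta\E_\mu\langle\nabla\Phi\circ T_s,\nabla\psi\rangle\dd s\le\|\nabla\Phi\|_{L^2(\mu)}\int_0^\delta\big(\E_\mu[\mathcal J_s\|\nabla\psi\|^2]\big)^{1/2}\dd s\;.
\]
We have $|\log\mathcal J_s(x)|\le C_{\mu,\psi}\,s(1+\|x\|)$. By dominated convergence, the last integral is $(1+o(1))W_2(\mu,\nu_\delta)$, and it does not involve $\varphi$. Peyre's inequality and \eqref{eqn:adjoint} finish the proof.
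\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
By integration by parts and \eqref{eqn:tweedie}, for $t\le1$,
\[
\E(\partial_1u_t(Y_t))^2=-\E H_t(Y_t)_{11}\le\frac{2}{3t}\;.
\]
Write $Y$ for the observation at $t=1$. Integrating the velocity of the flow gives
\[
\|\langle e_1,\bb(Y)-Y\rangle\|_{L^2}\le\int_0^1\frac12\sqrt{\frac{2}{3t}}\dd t=\sqrt{2/3}\;.
\]
The variable $\zeta=-\partial_1u_1(Y)$ has $\E\zeta^2\le2/3$ and $\E[\zeta\langle e_1,Y\rangle]=1$. Since $\bb(Y)\sim\mu$,
\[
\frac{\mathrm d}{\mathrm d\delta}\Big|_{\delta=0}\int\varphi\dd\sD\nu_\delta=\E[\zeta\,\varphi(\bb(Y))]\ge1-\frac23-\frac16=\frac16\;.
\]
Let $W=W_2(\mu,\sD\nu_\delta)$, which is $O(\delta)$ by \eqref{eqn:chain}. Taylor's formula under an optimal coupling gives
\[
\int\varphi\dd(\sD\nu_\delta-\mu)\le\|\nabla\varphi\|_{L^2(\mu)}W+O(W^2)\;.
\]
Divide by $\delta=W_2(\mu,\nu_\delta)$ and let $\delta\downarrow0$.
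\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:riesz}]
Let $k_j=4^{j+2}$ for $j\ge1$, and choose $J\ge1$ with $k_{J+1}\ge R$. Put $\rho_j=c_0\eps(k_j)$, where $c_0\le1/2$ is a small universal constant. With $v=4/\eps(1)$, define
\[
\mu(\mathrm dx)\propto e^{-x^2/2v}\,\Pi(x)\dd x\;,\qquad\Pi(x)=\prod_{j=1}^J(1+\rho_j\cos k_jx)\;.
\]

\emph{Curvature.} Fix $r\ge1$, and set $\tau=(r^2+1/v)^{-1}$ and $\eta=c_0\eps(r)$. Then $0\le1-r^2\tau\le\eps(r)/4$. A posterior is a Gaussian of variance $\tau$ multiplied by $\Pi$. Split $\Pi=\Pi_{\rm lo}\Pi_{\rm hi}$ according to whether $k_j\le r$. Let $q$ be the normalized product of that Gaussian and $\Pi_{\rm lo}$, and let $\bar x$ be its mean. The profile condition gives
\[
|(\log\Pi_{\rm lo})''|\le4\sum_{k_j\le r}\rho_jk_j^2\le C\eta r^2\;.
\]
Thus $-(\log q)''=(1+O(\eta))/\tau$. The Brascamp--Lieb and Cram\'er--Rao inequalities give $\Var_q(x)=(1+O(\eta))\tau$. Since $(\log q)'$ has mean zero under $q$, we also have $|(\log q)'(x)|\le C(|x-\bar x|+\sqrt\tau)/\tau$.

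Let $j_0$ be the first index with $k_{j_0}>r$. The terms of $\Pi_{\rm hi}-1$ with largest index $j$ have frequencies at least $2k_j/3$. Their coefficients have absolute sum at most $2^{j-j_0}\rho_j$. So $\Pi_{\rm hi}=1+\Theta''$ for a trigonometric polynomial $\Theta$ with
\[
\|\Theta\|_\infty\le C\sum_{j\ge j_0}2^{j-j_0}\frac{\eta}{rk_j}\le C\eta\tau\;.
\]
Two integrations by parts give $|\int(x-\bar x)^iq\,\Theta''|\le C\eta\tau^{i/2}$ for $i=0,1,2$. The posterior variance is therefore $(1+O(\eta))\tau$. For $c_0$ small, $|A_r-1|\le\eps(r)/2$.

\emph{Slowdown.} Let $\langle\cdot\rangle$ denote the average over the period $2\pi/64$. Then $\langle\Pi\rangle=1$. Put $Z=\langle1/\Pi\rangle$ and $\varphi(x)=\int_0^x(Z\Pi)^{-1}$. The function $\varphi$ is increasing and fixes the multiples of the period, so $|\varphi-x|\le2\pi/64<1/6$.

The periodization of $e^{-x^2/2v}$ is constant up to a factor $2$, so $\E_\mu(\varphi')^2\le2/Z$. By Jensen's inequality,
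\[
\log Z\ge-\langle\log\Pi\rangle=-\sum_j\log\frac{1+(1-\rho_j^2)^{1/2}}{2}\ge\frac14\sum_j\rho_j^2\ge c\int_1^R\eps(r)^2\frac{\dd r}{r}-C\;.
\]
Now apply Proposition~\ref{prop:transfer}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:one}}\label{app:one}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
Let $D$ range over the numbers $2,4,8,\dots$ with $D^3\le S$. The vector $n$ consists of one coordinate $z$ and, for each $D$, a block of $2D$ coordinates $x_{D,\pm,k}$, $1\le k\le D$. Hence $N\le4S^{1/3}$. Put
\[
\xi_{D,\pm,k}=\frac{x_{D,\pm,k}}{D}\;,\qquad M_{D,\pm}=\frac1D\sum_k\cos\xi_{D,\pm,k}\;,\qquad\Psi_D=\frac D2(M_{D,+}-M_{D,-})\;,
\]
and let $\sigma=z-\sum_D\Psi_D$.

Fix a nonzero smooth odd function $\phi$, supported in $[-1,1]$, with $|\phi|\le1$. Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,-5]$ and $1$ on $[-4,\infty)$. Define
\[
V=\log\cosh\sigma+\tfrac12\|\xi\|^2\;,\qquad g=\phi(\sigma)\prod_{D,\pm}\chi_{D,\pm}\;,\qquad\chi_{D,\pm}=\chi\big(D^{1/4}(M_{D,\pm}-e^{-1/2})\big)\;.
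\]

\emph{Part (a).} Dots denote derivatives along a line with direction $v$. Since $|\ddot\sigma|\le\frac12\|\dot\xi\|^2$,
\[
\ddot V=\frac{\dot\sigma^2}{\cosh^2\sigma}+\ddot\sigma\tanh\sigma+\|\dot\xi\|^2\ge\frac{\dot\sigma^2}{\cosh^2\sigma}+\frac12\|\dot\xi\|^2\;.
\]
In particular $V$ is convex. Next, $|\dot M_{D,\pm}|\le D^{-1/2}\|\dot\xi\|$ and $|\ddot M_{D,\pm}|\le D^{-1}\|\dot\xi\|^2$. Therefore
\[
|\dot\chi_{D,\pm}|\le CD^{-1/4}\|\dot\xi\|\;,\qquad|\ddot\chi_{D,\pm}|\le CD^{-1/2}\|\dot\xi\|^2\;.
\]
These bounds are summable over dyadic $D$. The product rule gives
\[
\dot g^2+|\ddot g|\le C(\dot\sigma^2+\|\dot\xi\|^2)\mathbf 1_{\{|\sigma|\le1\}}\le C\ddot V\;.
\]
Finally, $\|\dot\xi\|\le\|v\|$ and $\|\nabla\sigma\|^2\le1+\sum_D1/(2D)\le2$, so $\|\nabla g\|\le C$.

\emph{Part (b).} Replace $z$ by $-z$ and exchange the two halves of every block. This preserves $\pi$ and changes the sign of $g$, so $\E_\pi g=0$.

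Under the probability measure proportional to $e^{-V}$, the variable $\sigma$ has density proportional to $1/\cosh$, and $\xi$ is an independent standard Gaussian. Each $M_{D,\pm}$ has mean $e^{-1/2}$ and variance at most $1/D$. By Chebyshev's inequality, all the $\chi_{D,\pm}$ equal $1$ with probability at least $1-\frac18\sum_DD^{-1/2}\ge\frac12$. Hence $\E g^2\ge c$.

Under the same measure, $\E\|n\|^2\le C+2(\sum_DD)^2+\sum_D2D^3\le CS$. By Markov's inequality, the event $\{\|n\|^2\le C'S\}$ carries at least half of $\E g^2$ for a large universal $C'$. So $\E_\pi g^2\ge\E[g^2e^{-\|n\|^2/2S}]\ge c$.

\emph{Part (c).} Since $|g|\le1$, we may assume that $s$ exceeds a large universal constant. Choose the block $D$ with $D^3\le s<8D^3$. Condition on all the other blocks and on the event $|\sigma|\le1$, outside which $g=0$. It suffices to bound the conditional mean of $g$ by $CD^{-1/4}$.

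Use $\sigma$ and the $2D$ variables $\xi_{D,\pm,k}$ as coordinates. Let $y_z$ be the entry of $y$ corresponding to $z$, and put $\lambda=(y_z-\sum_{D'\ne D}\Psi_{D'})/s$. Then
\[
e^{-(z-y_z)^2/2s}\ \propto\ e^{\lambda(\sigma+\Psi_D)}\,e^{-(\sigma+\Psi_D)^2/2s}\;.
\]
As $|\sigma+\Psi_D|\le2D$, the last factor is $1+O(1/D)$. So is the product of the $2D+1$ factors $\Gamma_k$ that are not fixed by the conditioning. Dropping these factors changes the mean of $g$ by $O(1/D)$. What remains is a product measure $\mathbb Q$:
\begin{itemize}
\item $\sigma$ has density proportional to $e^{\lambda\sigma}/\cosh\sigma$ on $[-1,1]$;
\item $\xi_{D,\pm,k}$ has the law $\mathcal N(m_{\pm,k},\varsigma)$ tilted by $e^{\pm(\lambda/2)\cos\xi}$. The means $m_{\pm,k}$ are arbitrary, and $\varsigma=(1+D^2/s)^{-1}\in[1-1/D,1]$.
\end{itemize}
Consequently $|\E_{\mathbb Q}g|\le|\E_{\mathbb Q}\phi(\sigma)|\cdot\E_{\mathbb Q}\chi_{D,+}\cdot\E_{\mathbb Q}\chi_{D,-}$.

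The mean of $\phi(\sigma)$ vanishes at $\lambda=0$. Its derivative in $\lambda$ is a covariance of two variables bounded by $1$. So $|\E_{\mathbb Q}\phi(\sigma)|\le|\lambda|$. This settles the case $|\lambda|\le C_1D^{-1/4}$, where the constant $C_1$ is chosen below.

Suppose $|\lambda|>C_1D^{-1/4}$. For $b\ge0$, let $\ell(b)$ be the mean of $\cos\xi$ under $\mathcal N(m,\varsigma)$ tilted by $e^{-b\cos\xi}$. For every $m$,
\[
\ell(0)=e^{-\varsigma/2}\cos m\le e^{-1/2}+1/D\;,\qquad\ell'(b)=-\Var_b(\cos\xi)\le0\;.
\]
For $b\le1$ the tilt has density at least $e^{-2}$, so
\[
\Var_b(\cos\xi)\ge e^{-2}\Var_0(\cos\xi)=\tfrac12e^{-2}(1-e^{-\varsigma})(1-e^{-\varsigma}\cos2m)\ge c\;.
\]
Hence $\ell(b)\le e^{-1/2}+1/D-c\min(b,1)$, uniformly in $m$.

One of the two half-blocks is tilted with $b=|\lambda|/2$. Choose $C_1$ large, and recall that $D$ may be assumed large in terms of $C_1$. On that half-block, the average $M$ of the cosines then has mean at most $e^{-1/2}-6D^{-1/4}$. Its variance is at most $1/D$. By Chebyshev's inequality, the corresponding cutoff has mean at most
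\[
\mathbb Q\big(M>e^{-1/2}-5D^{-1/4}\big)\le D^{-1/2}\;.\qedhere
\]
\end{proof}

The proof of Proposition~\ref{prop:curv} needs two lemmas. The first shows that property (a) survives integration. Both use the fact that $\partial_v^2\log(1+f)\le2|\partial_v^2f|$ when $|f|\le1/2$.

\begin{lemma}\label{lem:prekopa}
Suppose $|g|\le1$ and $(\partial_vg)^2+|\partial_v^2g|\le K\partial_v^2V$ for all $v$. Let $P(n,y)>0$ be such that $e^{V(n)}P(n,y)$ is jointly log-concave. Suppose $Z(y)=\int P\dd n$ and $G(y)=Z^{-1}\int gP\dd n$ are finite and smooth. Then, for all $v$,
\begin{align}\label{eqn:rel}
(\partial_vG)^2+|\partial_v^2G|\le56K^2\,\partial_v^2(-\log Z)\;.
\end{align}
\end{lemma}

\begin{proof}
Let $b=1/(4K)$ and introduce a real variable $\alpha$. In a direction $(\dot\alpha,v)$, the second derivative of $\log(1+bg\sin\alpha)$ is at most
\[
2b\big(2\dot\alpha^2+(\partial_vg)^2+|\partial_v^2g|\big)\le\dot\alpha^2+\partial_v^2V\;.
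\]
So $e^{-\alpha^2/2}(1+bg\sin\alpha)P$ is log-concave in $(\alpha,n,y)$. By Pr\'ekopa's theorem, $e^{-\alpha^2/2}(1+bG\sin\alpha)Z$ is log-concave in $(\alpha,y)$.

Write $q=\partial_v^2(-\log Z)$. At $\alpha=0$, the determinant of the $2\times2$ Hessian of the logarithm gives $b^2(\partial_vG)^2\le(1+b^2G^2)q\le2q$. At $\alpha=\pm\pi/2$, concavity in $y$ gives
\[
\frac{\pm b\,\partial_v^2G}{1\pm bG}\le q+\frac{b^2(\partial_vG)^2}{(1\pm bG)^2}\le\frac{41}{9}q\;,
\]
so $b|\partial_v^2G|\le6q$. Finally, $2/b^2+6/b\le56K^2$.
\end{proof}

\begin{lemma}\label{lem:mod}
Let the pairs $(Z_l,G_l)$, $l=1,\dots,24$, satisfy \eqref{eqn:rel} and $|G_l|\le\delta\le1$. For all real $k,\vartheta$, the function
\[
(x,y)\mapsto e^{-2\rho k^2\delta^{24}x^2}\Big(1+\rho\cos(kx+\vartheta)\prod_lG_l(y)\Big)\prod_lZ_l(y)
\]
is log-concave.
\end{lemma}

\begin{proof}
Put $G=\prod_lG_l$, $K'=56K^2$ and $q=\sum_l\partial_v^2(-\log Z_l)$. Then
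\[
|G|\le\delta^{24}\;,\qquad|\partial_vG|\le\delta^{23}\sqrt{24K'q}\;,\qquad|\partial_v^2G|\le25K'q\;.
\]
In a direction $(\dot x,v)$, the second derivative of the logarithm of the middle factor is at most
\[
2\rho\big(k^2\dot x^2\delta^{24}+2|k\dot x|\delta^{23}\sqrt{24K'q}+25K'q\big)\le4\rho k^2\delta^{24}\dot x^2+98\rho K'q\;.
\]
Since $98\rho K'\le1$, the other two factors compensate for it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curv}]
Let $\tilde p$ be the product of all the cell factors. Fix $r>0$ and put $\tau=1/(1+r^2)$. Every posterior of $\mu$ at SNR $r$ is proportional to $\tilde p(x)e^{-\|x-y\|^2/2\tau}$ for some $y$. Set
\[
s_j=\tau/w_j^2\;,\qquad\delta_j=\min(1,Ks_j^{-1/12})\;,\qquad\kappa=2\sum_j\frac{\theta_j^2}{w_j^2}\min(1,s_j^{-2})\;.
\]
By the choice of $\rho$,
\begin{align}\label{eqn:delta}
4\rho\,\delta_j^{24}\le\min(1,s_j^{-2})\;.
\end{align}
The profile condition gives $\eps(1/w_j)\le\eps(\tau^{-1/2})\max(s_j,1/s_j)^{1/2}$. Hence
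\begin{align}\label{eqn:kappa}
\kappa\tau=2\sum_j\theta_j^2\min(s_j,1/s_j)\le\frac{\eps(\tau^{-1/2})}{16}\sum_j\min(s_j,1/s_j)^{1/2}\le\frac{\eps(\tau^{-1/2})}{4}\;.
\end{align}
Let $\kappa'=\kappa/(1-\kappa\tau)$, and define the kernel
\[
\cK(x,y)=\exp\Big(-\frac{(x-y)^2}{2\tau}+\frac{\kappa x^2}{2}-\frac{\kappa'y^2}{2}\Big)\;.
\]
It is log-concave on $\R^2$, because $(1/\tau-\kappa)(1/\tau+\kappa')=1/\tau^2$.

\emph{Step 1: recursion.} The cells and coordinates form a tree rooted at $x_1$. For a coordinate $a$, integrate out everything strictly below it:
\[
Z_a(x_a,y)=e^{-\kappa x_a^2/2}\int\prod_{\text{cells below }a}F\ \prod_{a'\text{ below }a}\cK(x_{a'},y_{a'})\,e^{-\kappa x_{a'}^2/2}\dd x_{a'}\;.
\]
For a cell $\mathsf c$ of level $j$ and its $l$-th vector $n$, define
\[
P_{\mathsf c,l}(n,y)=e^{-V_j(n/w_j)}\prod_{a'}\cK(n_{a'},y_{a'})\,Z_{a'}(n_{a'},y)\;,
\]
where $a'$ runs over the coordinates of $n$. Let
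\[
Z_{\mathsf c,l}(y)=\int P_{\mathsf c,l}\dd n\;,\qquad G_{\mathsf c,l}(y)=\frac{1}{Z_{\mathsf c,l}(y)}\int g_j(n/w_j)P_{\mathsf c,l}\dd n\;.
\]
These are smooth, since they are built from Gaussian integrals of bounded functions. With $\mathsf c$ running over the cells attached to $a$, and $j,\vartheta$ denoting the level and phase of $\mathsf c$,
\begin{align}\label{eqn:rec}
Z_a=e^{-\kappa x_a^2/2}\,\Gamma_a\prod_{\mathsf c,l}Z_{\mathsf c,l}\;,\qquad\Gamma_a(x_a,y):=\prod_{\mathsf c}\Big(1+\rho\cos\big(\tfrac{\theta_jx_a}{w_j}+\vartheta\big)\prod_lG_{\mathsf c,l}(y)\Big)\;.
\end{align}

\emph{Step 2: fine cells are hidden.} We claim that $|G_{\mathsf c,l}|\le\delta_j$ for every cell of level $j$, and argue by downward induction on $j$. The claim is trivial if $s_j\le1$, so let $s_j>1$. By \eqref{eqn:rec}, as a function of $n$,
\[
P_{\mathsf c,l}\ \propto\ e^{-V_j(n/w_j)}\prod_{a'}e^{-(n_{a'}-y_{a'})^2/2\tau}\,\Gamma_{a'}(n_{a'},y)\;.
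\]
Each $a'$ carries two cells of each level $i>j$, and no others. The induction hypothesis and \eqref{eqn:delta} give
\[
|\log\Gamma_{a'}|\le\sum_{i>j}4\rho\,\delta_i^{24}\le\sum_{i>j}s_i^{-2}\le1/s_j\;.
\]
The sums are empty when $j=J$. Also $s_j\le w_j^{-2}$. After rescaling by $w_j$, Proposition~\ref{prop:hide}(c) with $s=s_j$ proves the claim.

\emph{Step 3: log-concavity.} We claim that every $Z_a$ is jointly log-concave. This is clear at the leaves. Suppose it holds for all coordinates below $a$, and let $\mathsf c$ be a cell of level $j$ attached to $a$. Then $e^{V_j(n/w_j)}P_{\mathsf c,l}$ is log-concave. By Lemma~\ref{lem:prekopa}, the pair $(Z_{\mathsf c,l},G_{\mathsf c,l})$ satisfies \eqref{eqn:rel}.

Apply Lemma~\ref{lem:mod} to each such cell, with $k=\theta_j/w_j$ and $\delta=\delta_j$. By \eqref{eqn:delta},
\begin{align}\label{eqn:budget}
\sum_{\mathsf c}4\rho\,\frac{\theta_j^2}{w_j^2}\,\delta_j^{24}\le\kappa\;.
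\end{align}
So the factor $e^{-\kappa x_a^2/2}$ in \eqref{eqn:rec} supplies all the Gaussian factors that the lemma requires. This proves the claim.

\emph{Step 4: conclusion.} By Pr\'ekopa's theorem,
\[
\int\cK(x_1,y_1)Z_1(x_1,y)\dd x_1=e^{-\kappa'\|y\|^2/2}\int\tilde p(x)e^{-\|x-y\|^2/2\tau}\dd x
\]
is log-concave in $y$. By Tweedie's formula, the posterior covariance is at most $(\tau+\tau^2\kappa')I=\tau(1-\kappa\tau)^{-1}I$. Since $\eps(\tau^{-1/2})\le\sqrt2\,\eps(r\vee1)$, the bound \eqref{eqn:kappa} gives $(1-\kappa\tau)^{-1}\le1+\eps(r\vee1)$. This is \eqref{eqn:near}.

The posterior marginal of $x_1$ is proportional to $e^{-(x_1-y_1)^2/2\tau}\Gamma_1(x_1,y)$. By Step~2 and \eqref{eqn:budget}, $|\partial_{x_1}^2\log\Gamma_1|\le\kappa$. The Cram\'er--Rao inequality bounds its variance below by $\tau/(1+\kappa\tau)\ge4\tau/5$. For $r\ge1$ we have $r^2\tau\ge1/2$, so $A_r(y)_{11}\ge2/5$.
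\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
We prove the following one-level statement. Let $f\in\cT$ be a function of the coordinates of $\mu^{(j-1)}$, with $\E\|\nabla f\|^2\le\mathcal E$ for some $\mathcal E>0$. Then there is $f^+\in\cT$, a function of the coordinates of $\mu^{(j)}$, with
\begin{align}\label{eqn:level}
\E\|\nabla f^+\|^2\le(1-c\theta_j^2)\,\mathcal E\;,\qquad\|f^+-f\|_{L^2}\le2w_j\sqrt{\mathcal E}\;.
\end{align}
Iterating from $f=x_1$ and $\mathcal E=1$ proves the proposition, since $\sum_j2w_j\le1/8$. Below we write $w=w_j$ and $\theta=\theta_j$, and $x$ denotes the old coordinates.

\emph{Step 1: second derivatives.} Apply Lemma~\ref{lem:mod} to each factor \eqref{eqn:cell} of level $i<j$, with $Z_l=e^{-V_i(n^l/w_i)}$, $G_l=g_i(n^l/w_i)$ and $\delta=1$. It shows that the log-density of $\mu^{(j-1)}$ has Hessian at most $2\sum_{i<j}\theta_i^2w_i^{-2}I\preceq w^{-2}I$. Let $\cL$ be the generator associated with $\mu^{(j-1)}$. By \eqref{eqn:bochner}, every $h\in C_c^\infty$ satisfies
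\begin{align}\label{eqn:second}
w^2\E\|\nabla^2h\|_{\rm HS}^2\le w^2\E(\cL h)^2+\E\|\nabla h\|^2\;.
\end{align}

\emph{Step 2: the corrector.} For the level-$j$ cell of phase $\vartheta$ attached to $a$, put
\[
\hat g_{a,\vartheta}=\prod_lg_j(n^l/w)\;,\qquad\alpha_{a,\vartheta}=\theta x_a/w+\vartheta\;.
\]
Given $x$, these cells are independent under $\mu^{(j)}$. The rescaled coordinates of each have law $(1+\rho\hat g_{a,\vartheta}\cos\alpha_{a,\vartheta})\,\pi_j^{\otimes24}$. By Proposition~\ref{prop:hide}(b),
\[
\E[\hat g_{a,\vartheta}\mid x]=\gamma\cos\alpha_{a,\vartheta}\;,\qquad\gamma:=\rho\,(\E_{\pi_j}g_j^2)^{24}\ge\rho K^{-24}\;.
\]
For $h\in C_c^\infty$ and $\beta>0$, define
\[
h^+=h+w\sum_a\chi_a\,\partial_ah\;,\qquad\chi_a=-\beta\sum_{\vartheta\in\{0,\pi/2\}}\hat g_{a,\vartheta}\sin\alpha_{a,\vartheta}\;.
\]
Let $\zeta_a=w\,\partial_a\chi_a$. Both $|\chi_a|$ and $|\zeta_a|$ are at most $2\beta$. The two phases give $\sum_\vartheta\cos\alpha_{a,\vartheta}\sin\alpha_{a,\vartheta}=0$ and $\sum_\vartheta\cos^2\alpha_{a,\vartheta}=1$. Hence
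\[
\E[\chi_a\mid x]=0\;,\qquad\E[\zeta_a\mid x]=-\beta\gamma\theta\;.
\]

In an old coordinate,
\[
\partial_ah^+=(1+\zeta_a)\partial_ah+U_a\;,\qquad U_a=w\sum_{a'}\chi_{a'}\,\partial_a\partial_{a'}h\;.
\]
The $\chi_{a'}$ are conditionally independent and centered. So $\E[U_a\mid x]=0$ and $\sum_a\E[U_a^2\mid x]\le4\beta^2w^2\|\nabla^2h\|_{\rm HS}^2$. In the new coordinates, the squared gradient of $h^+$ is at most $C\beta^2\|\nabla h\|^2$, because $\|\nabla g_j\|\le K$ and distinct cells have disjoint coordinates. Expanding the squares and using \eqref{eqn:second},
\[
\E\|\nabla h^+\|^2\le(1-2\beta\gamma\theta+C\beta^2)\,\E\|\nabla h\|^2+8\beta^2w^2\,\E(\cL h)^2\;.
\]
Take $\beta$ to be a small universal multiple of $\theta$, so that in particular $8\beta^2\le1$. Then, for a universal $c\le1/4$,
\begin{align}\label{eqn:corr}
\E\|\nabla h^+\|^2\le(1-2c\theta^2)\big(\E\|\nabla h\|^2+2w^2\E(\cL h)^2\big)\;,\qquad\E(h^+-h)^2\le w^2\E\|\nabla h\|^2\;.
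\end{align}

\emph{Step 3: choice of $h$.} Let $\tilde f=(I-w^2\cL)^{-1}f$. For $\lambda\ge0$,
\[
\frac{\lambda+2w^2\lambda^2}{(1+w^2\lambda)^2}\le\lambda\;,\qquad\Big(\frac{w^2\lambda}{1+w^2\lambda}\Big)^2\le\frac{w^2\lambda}{4}\;.
\]
The spectral theorem for $-\cL$ therefore gives
\[
\E\|\nabla\tilde f\|^2+2w^2\E(\cL\tilde f)^2\le\mathcal E\;,\qquad\|\tilde f-f\|_{L^2}\le\tfrac12w\sqrt{\mathcal E}\;.
\]
Choose $h\in C_c^\infty$ sufficiently close to $\tilde f$ in the graph norm of $\cL$. By \eqref{eqn:corr}, the function $f^+=h^+$ satisfies \eqref{eqn:level}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Proposition~\ref{prop:curv} gives \eqref{eqn:near}. The dimension is $\prod_{j\le J}(1+48N_j)\le\exp(CJ^2)$, and $J\le C\log(2R)$.

On $[1/w_j,2/w_j]$ we have $\eps(r)\le2\eps(1/w_j)$. These intervals cover $[32,2^{J+5}]$, so
\[
\sum_j\theta_j^2\ge\frac1{64}\Big(\int_1^R\eps(r)\frac{\dd r}{r}-\log32\Big)\;.
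\]
Let $\varphi$ be the function of Proposition~\ref{prop:slow}. Proposition~\ref{prop:transfer} applies by Proposition~\ref{prop:curv}, and gives $\Amp(\mu)\ge\frac16\exp(\frac c2\sum_j\theta_j^2)$. Since $x_1\sim\mathcal N(0,1)$, we also have $\Var_\mu\varphi\ge(5/6)^2$. Hence $C_P(\mu)\ge(5/6)^2\exp(c\sum_j\theta_j^2)$.
\end{proof}

\end{document}
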